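# Exact Gradient Norms in Stochastic Convex Optimization: Minimax Rates and an Exponential Gap between Deterministic and Randomized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Some adaptive step sizes for stochastic gradient descent use the exact norm of the mean gradient and the exact second moment of the stochastic gradient. Chen, Tang and Li stated an $O(1/T)$ rate for one such rule. We study what any method can achieve with this information. The objective is $L$-smooth on $\mathbb R^d$, a minimizer lies within distance $R$ of the origin, and the noise is the worst unbiased noise of variance at most $\sigma^2$. For convex objectives and $T\ge (LR/\sigma)^{2/3}$, the minimax error after $T$ queries has order $\min\{\sigma R/\sqrt T,\ LR^2T^{-1/d}\}$. Thus a uniform $O(1/T)$ rate is possible only for $d=1$. For $\mu$-strongly convex objectives with $\kappa=L/\mu>1$, internal randomization makes an exponential difference. A randomized method halves the expected error with $O(d\kappa^2)$ queries, for every $\sigma$. Every deterministic method can be held at a squared gradient norm of order at least $\min\{\mu^2R^2,\sigma^2/T\}$. This holds for horizons exponential in $d$ at each fixed $\kappa>1$, and whenever $T+2\le(\kappa/10^5)^{(d-1)/5}$. Conversely, a deterministic method halves the gradient norm with $(C\kappa)^{d/4+2}$ queries. The coefficient $1/4$ is optimal for a single local descent step. For unrestricted methods, the gap between $1/5$ and $1/4$ remains open.

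**Keywords:** stochastic gradient descent; adaptive step size; convex optimization; oracle complexity; randomization

## 1. Introduction

Stochastic gradient descent (SGD), which originates with Robbins and Monro [1], is the standard method for large problems in machine learning. Its accuracy is limited by gradient noise. After $T$ stochastic gradients, the noise contributes an error of order $\sigma R/\sqrt T$ for convex objectives and $\sigma^2/(\mu T)$ for strongly convex objectives, and these orders are optimal [2–4].

Adaptive step sizes try to reduce the effect of noise by comparing it with the size of the true gradient; see, for example, [5]. Chen, Tang and Li [6] proposed AdaSGD and its momentum version AdaSGDM, with step size

$$\eta_k=\delta_k\frac{\|E[g_k]\|}{(E[\|g_k\|^2])^{1/2}-\|E[g_k]\|},\tag{1}$$

and stated an $O(1/T)$ rate for smooth convex functions. Rule (1) uses the exact value of $\|\nabla f(x_k)\|$, which an ordinary stochastic oracle does not supply. The classical lower bounds therefore do not determine what can be done with this information.

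Later work gives lower bounds for SGD with specified classes of step sizes [7,8] and asymptotic lower bounds for ordinary oracles [9]. The bounds of Arjevani et al. [10] allow exact function values, but concern non-convex functions in high dimension. In variational analysis, the gradient norm is known to determine a convex function that is bounded below, up to an additive constant [11,12], and this determination is stable [13]. Those results use the norm at every point. To our knowledge, the number of norm queries needed to minimize a convex function has not been determined.

Separations between deterministic and randomized methods are known for nonsmooth non-convex problems [14], including a recent exponential lower bound [15]. The separation proved here holds for smooth strongly convex functions of any fixed condition number greater than one.

The contributions are as follows.

- For smooth convex functions, we determine the minimax error up to absolute constants, in every dimension, when $T\ge(LR/\sigma)^{2/3}$ (Theorem 1).
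- For smooth strongly convex functions, a randomized method converges linearly using gradient norms alone. For fixed $\kappa$, its cost per halving is linear in $d$, which is necessary when the noise is large (Theorem 2).
- Under worst-case noise, deterministic methods need exponentially many queries in $d$ to improve on the order $\sigma^2/T$ for the squared gradient norm (Theorem 3). This is our main result.
- A deterministic method halves the gradient norm of a smooth strongly convex function with $(C\kappa)^{d/4+2}$ queries (Theorem 4).

Section 2 describes the oracle and the two methods. Section 3 proves the upper and lower bounds. Section 4 applies them to AdaSGD and AdaSGDM, and Section 5 lists the remaining questions.

## 2. Problem Statement

We minimize a function $f:\mathbb R^d\to\mathbb R$ under the following assumptions.

**Assumption 1.** *The function $f$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, where $0\le\mu<L$. It has a minimizer $x^*$ with $\|x^*\|\le R$.*

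The case $\mu=0$ is ordinary convexity. We write $f^*=f(x^*)$ and $s(x)=\|\nabla f(x)\|$. If $\mu>0$, we put $\kappa=L/\mu$.

**Assumption 2.** *A query at any $x\in\mathbb R^d$ draws an independent copy of a random variable $\xi$ and returns*

$$\big(g(x,\xi),\ s(x),\ E\|g(x,\xi)\|^2\big).$$

*Here $E\,g(x,\xi)=\nabla f(x)$ and $E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2$, with $\sigma>0$.*

An *instance* is a pair $(f,g)$ satisfying both assumptions. A $T$-query method knows $d,\mu,L,R,\sigma,T$, makes $T$ adaptive queries, and returns a point $\hat x$. It is *deterministic* if its queries and output are functions of the preceding answers. A *randomized* method may also use an independent random seed. Answers are exact real numbers, and only queries are counted.

A method is *local* if it first queries $0$ and then keeps its queries and output within distance $s_1/L$ of $0$, where $s_1$ is the first reported norm. Locality is assumed only where this is stated.

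### 2.1. A Randomized Method Based on Gradient Norms

Let $\mu>0$ and $h=s^2/2$. The function $h$ need not be smooth or convex. However, $\nabla h=\nabla^2f\,\nabla f$ almost everywhere, and this vector is positively correlated with $\nabla f$. Descent on $h$ is known as Hamiltonian gradient descent [16]. Algorithm 1 combines it with the standard two-point gradient estimator [17,18].

**Algorithm 1** Randomized norm descent

1. Set $x_0=0$ and $\eta=1/(72dL^2)$.
2. For $k=0,1,\dots$:
   - Query $s(x_k)$. If it is zero, remain at $x_k$ from then on.
   - Set $r=s(x_k)/(L\sqrt{2d\kappa})$ and draw $u\sim N(0,I_d)$.
   - Query $x_k\pm ru$ and set
   $$x_{k+1}=x_k-\eta\,\frac{h(x_k+ru)-h(x_k-ru)}{2r}\,u.$$

### 2.2. A Deterministic Method Based on Gradient Norms

A short step decreases $s$ if its direction is within an angle of order $\kappa^{-1/2}$ of $-\nabla f$ (Lemma 5). Direct search [19] over a net of directions at this resolution costs about $\kappa^{d/2}$ queries. Algorithm 2 instead tests differences between pairs of points, so that one query tests many directions. The square-root saving is in the spirit of the baby-step giant-step method [20].

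Given $x$ with $s_0=s(x)>0$, define

$$\alpha=\frac1{4\sqrt\kappa},\qquad J=\lceil\log_2(40\kappa)\rceil,\qquad \eta_j=\frac{2^{j-J}\alpha}{20L},\qquad \gamma=\frac{\mu\eta_J}{8}=\frac1{640\kappa^{3/2}},$$

$$\Lambda=\frac{\alpha s_0}{2\sqrt d}\mathbb Z^d,\qquad V=\{w\in\Lambda:\|w\|\le5s_0\},\qquad K=\lceil\sqrt{|V|}\rceil,\qquad m=2^{d+1}K.$$

Let $\pi:\Lambda\to\Lambda$ halve each integer coordinate and round it down. Every point has $2^d$ preimages under $\pi$. Call $w\in V$ *low at level $j$* if $s(x+\eta_jw)\le(1+\gamma)s_0$ when $j<J$, and if $s(x+\eta_Jw)\le(1-\gamma)s_0$ when $j=J$.

**Algorithm 2** One deterministic descent step from $x$

1. Query $s_0$. If it is zero, return $x$.
2. Set $j=0$ and $S=\{q\in\Lambda:\|q\|\le2s_0\}$. If $|S|\ge4m$, choose $A\subset\pi(V)$ with $|A|=K$.
3. While $|S|\ge4m$:
   - Choose distinct $w_1,\dots,w_m\in V$ and disjoint sets $S_1,\dots,S_m\subset S$, each of size $\lceil |S|/(4m)\rceil$, such that $w_i+S_i\subset A$.
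   - Query the points $x+\eta_{j+1}w_i$.
   - If fewer than $m/2$ of the $w_i$ are low at level $j+1$, delete from $S$ every $S_i$ whose $w_i$ is not low.
   - Otherwise increase $j$ by one. If $j=J$, return $x+\eta_Jw_i$ for a low $w_i$. If $j<J$, replace $A$ by $K$ distinct images under $\pi$ of low points $w_i$.
4. Query $x-\eta_Jq$ for all $q\in S$, and return the point with the smallest gradient norm.

Theorem 4 shows that all these choices are possible.

## 3. Complexity Analysis

Section 3.1 treats convex functions. Sections 3.2–3.4 treat strongly convex functions.

### 3.1. Minimax Rates for Convex Functions

We first construct the noise used in all the lower bounds. Revealing a gradient only on a rare event is a standard device, used for example in [10]. We add a term that makes the second moment uninformative as well.

**Lemma 1.** *Fix $f$, $c\ge0$ and $T\ge1$. There is an unbiased oracle with $E\|g(x,\xi)\|^2=s(x)^2+\sigma^2$ and the following property. On an event of probability at least $7/8$, which does not depend on $f$ or on the method, the oracle returns $g=cx$ at each of the first $T$ queries that satisfies*

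$$\|\nabla f(x)-cx\|\le\sigma/\sqrt{8T}.$$

**Proof.** Put $p=1/(8T)$. Let $D(x)$ be the projection of $\nabla f(x)-cx$ onto the ball of radius $\sigma\sqrt p$ about $0$. Let $B$ be Bernoulli with mean $p$, and let $\chi$ be an independent uniform sign. Define

$$g(x,\xi)=\nabla f(x)+(B/p-1)D(x)+B\chi\,\tau(x)e_1,$$

where $e_1$ is a fixed unit vector and $\tau(x)\ge0$ solves

$$\frac{1-p}{p}\|D(x)\|^2+p\,\tau(x)^2=\sigma^2.$$

The oracle is unbiased and has variance exactly $\sigma^2$. The required event is that the first $T$ copies of $B$ are all zero. □

**Theorem 1.** *Let $\mu=0$, and let $\mathcal E_T$ be the infimum over $T$-query methods of the worst-case value of $E[f(\hat x)-f^*]$. There is an absolute constant $C$ such that*

$$\frac1{100}\min\Big\{\frac{\sigma R}{\sqrt T},\frac{LR^2}{T^{1/d}}\Big\}\le\mathcal E_T\le C\min\Big\{\frac{\sigma R}{\sqrt T}+\frac{LR^2}{T^2},\frac{LR^2}{T^{1/d}}\Big\}.$$

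*This holds with or without randomization. The bounds agree up to an absolute constant when $T\ge(LR/\sigma)^{2/3}$.*

**Proof.** Lan's accelerated method [4], run on the ball of radius $R$, has expected error $O(\sigma R/\sqrt T+LR^2/T^2)$ under these assumptions. For the other upper bound, put $\delta=3RT^{-1/d}$. The ball contains a $\delta$-net of at most $T$ points. Query the net and return its point of smallest gradient norm. Then $s(\hat x)\le L\delta$, and convexity gives $f(\hat x)-f^*\le2RL\delta$.

For the lower bound, set

$$G=\min\{\sigma/\sqrt{8T},\ LRT^{-1/d}/8\},\qquad r=G/L.$$

Draw $z$ uniformly from the ball of radius $R$, and take the Huber function

$$f_z(x)=\begin{cases}\frac L2\|x-z\|^2,&\|x-z\|\le r,\\ G\|x-z\|-Gr/2,&\|x-z\|>r.\end{cases}$$

Use Lemma 1 with $c=0$. Fix the seed of the method, and consider the run in which every answer is $(0,G,G^2+\sigma^2)$. Its queries and output do not depend on $z$.

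One of these queries is within $r$ of $z$ with probability at most $T(r/R)^d\le1/8$. The output is within $R/4$ of $z$ with probability at most $1/4$. The event of Lemma 1 fails with probability at most $1/8$. Thus, with probability at least $1/2$, the actual run equals this run and

$$f_z(\hat x)-f_z^*\ge G(R/4-r/2)\ge3GR/16.$$

The expected error is therefore at least $3GR/32$ for some $z$, which proves the bound. □

### 3.2. Randomized Methods for Strongly Convex Functions

From now on $\mu>0$, and

$$G_T=\min\Big\{\mu R,\ \frac{\sigma}{9\sqrt T}\Big\}.\tag{2}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mu>0$.*

*(i) Algorithm 1 uses at most three queries per iteration and satisfies*

$$E[f(x_k)-f^*]\le\Big(1-\frac1{288\,d\kappa^2}\Big)^k(f(0)-f^*).$$

*(ii) If $T\le d/2$, every randomized $T$-query method has an instance with $s(0)=G_T$ and $E[f(\hat x)-f^*]\ge G_T^2/(5\mu)$.*

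**Proof.** (i) Condition on $x=x_k$, and write $p=\nabla f(x)\ne0$. By Rademacher's theorem, $H(y)=\nabla^2f(y)$ exists almost everywhere, and $\mu I\preceq H(y)\preceq LI$. Set

$$y=x+ru,\qquad e=\nabla f(y)-p,\qquad Q=E\langle p,H(y)p\rangle\ge\mu\|p\|^2.$$

The choice of $r$ gives $L\,E\|e\|^2\le L^3r^2d\le Q/2$.

Let $\phi(u)=(h(x+ru)-h(x-ru))/(2r)$ and $v=\phi(u)u$. The function $\phi$ is odd and locally Lipschitz, and both it and its gradient have polynomial growth. Gaussian integration by parts gives $Ev=E[H(y)(p+e)]$. Hence

$$\langle p,Ev\rangle\ge\tfrac12Q-\tfrac12E\langle e,H(y)e\rangle\ge Q/4.\tag{3}$$

Since $H^2\preceq LH$, we also have

$$E\|\nabla\phi\|^2\le E\|H(y)(p+e)\|^2\le2LQ+2L^2E\|e\|^2\le3LQ.$$

A second integration by parts gives

$$E\|v\|^2=d\,E\phi^2+2E[\phi\langle u,\nabla\phi\rangle]\le d\,E\phi^2+\tfrac12E\|v\|^2+2E\|\nabla\phi\|^2.$$

As $E\phi=0$, the Gaussian Poincaré inequality gives $E\phi^2\le E\|\nabla\phi\|^2$. Therefore

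$$E\|v\|^2\le(2d+4)E\|\nabla\phi\|^2\le18dLQ.\tag{4}$$

By smoothness, (3) and (4),

$$Ef(x-\eta v)\le f(x)-\frac{\eta Q}{4}+9dL^2\eta^2Q=f(x)-\frac{Q}{576dL^2}.$$

Strong convexity gives $Q\ge2\mu^2(f(x)-f^*)$, which proves (i).

(ii) Take $f(x)=\frac\mu2\|x-z\|^2$, with $z$ uniform on the sphere of radius $G_T/\mu$. Use Lemma 1 with $c=\mu$, and condition on its event and on the seed. The answer at $x$ is then determined by $\langle x,z\rangle$. We may assume that the method observes $z$ along $T$ adaptively chosen orthonormal directions.

By rotation invariance, after $i$ observations the unobserved component of $z$ is conditionally uniform on a centered sphere in a subspace of dimension $d-i$. The next observation removes, in expectation, a fraction $1/(d-i)$ of its squared length. Thus $E\|\hat x-z\|^2\ge(1-T/d)G_T^2/\mu^2$. Removing the conditioning leaves an expected error of at least $7G_T^2/(32\mu)$. □

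### 3.3. An Exponential Lower Bound for Deterministic Methods

We construct a family of functions that all have the same gradient norm. Each member fails to be strongly convex in at most one direction at each point. For a given finite set of queries, we choose a member whose bad directions avoid every line through two queries. The following interpolation theorem then replaces it by a strongly convex function.

For a differentiable function $F$, write $D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$.

**Lemma 2** ([21], Theorem 4)**.** *Let $0\le\hat\mu<\hat L$, and let $F$ be differentiable at the points of a finite set $P$. Suppose that all $x,y\in P$ satisfy*

$$\|\nabla F(y)-\nabla F(x)-\hat\mu(y-x)\|^2\le2(\hat L-\hat\mu)\Big(D_F(y,x)-\frac{\hat\mu}2\|y-x\|^2\Big).\tag{5}$$

*Then some $\hat\mu$-strongly convex, $\hat L$-smooth function on $\mathbb R^d$ has the same values and gradients as $F$ on $P$.*

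Our family is the classical fixed-energy action of the inverted harmonic oscillator. For $\omega>0$, $z\in\mathbb R^d$ and $t>0$, define

$$a=\omega\coth\omega t,\qquad b=\frac{\omega}{\sinh\omega t},\qquad w=bx-az,$$

$$\Psi(x,t)=\frac a2(\|x\|^2+\|z\|^2)-b\langle x,z\rangle+\frac t2.$$

**Lemma 3.** *For $x\ne z$, the derivative $\Psi_t(x,\cdot)$ has a unique zero $t(x)$. It is negative before this zero and positive after it. The functions $t(x)$ and $F_z(x)=\Psi(x,t(x))$ are smooth on $\mathbb R^d\setminus\{z\}$. With $a,b,w$ evaluated at $t(x)$,*

$$\|\nabla F_z(x)\|^2=1+\omega^2\|x\|^2,\qquad\|w\|^2=1+\omega^2\|z\|^2,\tag{6}$$

$$\nabla F_z(x)-\omega x=\frac b{a+\omega}(w-\omega z).\tag{7}$$

*The Hessian of $F_z$ has eigenvalue $a$ on $w^\perp$. Its eigenvalue along $w$ is*

$$\lambda=\omega^2\frac{1/a+\zeta}{1+\omega^2\zeta/a}\in[-a,a],\qquad\zeta=\frac{\langle z,w\rangle}{\|w\|^2}.\tag{8}$$

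**Proof.** We have $a'=-b^2$, $b'=-ab$ and $a^2-b^2=\omega^2$. Put $M=\|x\|^2+\|z\|^2$ and $v=\nabla_x\Psi=ax-bz$. Differentiation gives

$$2\Psi_t=1-b^2M+2ab\langle x,z\rangle=1+\omega^2\|x\|^2-\|v\|^2=1+\omega^2\|z\|^2-\|w\|^2,\tag{9}$$

$$\nabla_x\Psi_t=-bw,\qquad\Psi_{tt}=b\langle v,w\rangle=(a+\omega^2\zeta)\|w\|^2.$$

At a zero of $\Psi_t$, we can eliminate $\langle x,z\rangle$ from $b\langle v,w\rangle$ using (9). This gives

$$\Psi_{tt}=\frac{\omega^2b^2M+a^2+b^2}{2a}\ge\frac{b^2\|w\|^2}{2a}>0.\tag{10}$$

Also, $\Psi_t\to-\infty$ as $t\to0$, and $\Psi_t\to1/2$ as $t\to\infty$. The zero therefore exists and is unique. It is smooth in $x$ by the implicit function theorem.

It follows that $\nabla F_z=v$ and $\nabla^2F_z=aI-b^2ww^{\top}/\Psi_{tt}$. Equation (9) gives (6). Equation (7) follows from $b(w-\omega z)=(a+\omega)(v-\omega x)$. Finally, $\lambda=a-b^2/(a+\omega^2\zeta)$ gives the formula in (8), and (10) gives its range. □

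**Lemma 4.** *Let $d\ge2$, $n\ge2$, $\kappa>1$ and $\rho=(\kappa-1)/(\kappa+1)$. Suppose that one of the following holds:*

$$\text{(a) } n\le e^{\rho^2(d-2)/10^4};\qquad\text{(b) } n\le(\kappa/10^5)^{(d-1)/5};\qquad\text{(c) } n\le(\kappa/10^5)^{(d-1)/4}.$$

*Then there are $\omega,\hat\mu,\hat L>0$, depending only on $n,d,\kappa$ and the case, with $\hat L/\hat\mu\le\kappa$ and the following property. Let $x_1,\dots,x_n\in\mathbb R^d$ be arbitrary, except that $\|x_i\|\le1/\hat L$ in case (c). Then some $\hat\mu$-strongly convex, $\hat L$-smooth function $\hat f$ satisfies*

$$\|\nabla\hat f(x_i)\|^2=1+\omega^2\|x_i\|^2,\qquad\|\nabla\hat f(x_i)-\omega x_i\|\le3\qquad(1\le i\le n).\tag{11}$$

**Proof.** *Case (a).* Set $\omega=1$, $\hat\mu=1-\rho$, $\hat L=1+\rho$ and $Z=50/\rho$. For each pair of indices, fix a two-dimensional linear subspace containing the two points. If $z$ is uniform on the sphere of radius $Z$, its projection onto a given such subspace has norm greater than $1$ with probability

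$$(1-Z^{-2})^{(d-2)/2}\le n^{-2}.$$

We can therefore choose $z$ so that all these projections have norm at most $1$.

Let $x$ and a unit vector $u$ lie in one of the subspaces. Then $x\neq z$, $|\langle x,z\rangle|\le\|x\|$ and $|\langle u,z\rangle|\le1$. At $t(x)$, equation (9) and $a^2=1+b^2$ give

$$(b\|x\|-a)^2+b^2(Z^2-1)\le2.$$

Consequently,

$$b\le2/Z,\qquad1\le a\le1+2/Z^2,\qquad|\langle u,w\rangle|\le b\|x\|+a\le4.$$

Since $\|w\|\ge Z$, Lemma 3 yields

$$\|\nabla^2F_z(x)u-u\|\le a-1+2a\frac{|\langle u,w\rangle|}{\|w\|}\le\frac{10}Z=\frac\rho5.$$

Integrate this along the segment between two of the given points, and let $\ell$ be its length. The left side of (5) for $F_z$ is at most $(6\rho/5)^2\ell^2$. The right side is at least $4\rho(2\rho/5)\ell^2$, which is larger. Lemma 2 supplies $\hat f$. By (7), $\|\nabla F_z(x_i)-x_i\|\le(2Z+1)/Z\le3$. Together with (6), this proves (11).

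*Cases (b) and (c).* Put $N=n^{1/(d-1)}$ and $\omega=1/(20N^2)$. Let $r=1/(4N)$ in case (b), and $r=1/8$ in case (c). Set

$$\hat\mu=\omega^2/2,\qquad\hat L=13/r.$$

The ratio $\hat L/\hat\mu$ is $41600N^5$ in case (b) and $83200N^4$ in case (c). In both cases it is at most $\kappa$.

*Step 1: choice of $z$.* We choose $z$ in the unit ball so that it is more than $2r$ from every $x_i$, and at least $10\omega$ from every line through two distinct given points.

Take $z$ uniform in the ball. In case (b), the first requirement fails with probability at most $n(2r)^d\le1/4$. In case (c), failure implies $\|z\|\le3/8$, which also has probability at most $1/4$.

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$. An inscribed double cone shows that $v_d\ge2v_{d-1}/d$. A given line is therefore within $10\omega$ of $z$ with probability at most

$$\frac{2v_{d-1}(10\omega)^{d-1}}{v_d}\le(20\omega)^{d-1}=n^{-2}.$$

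There are fewer than $n^2/2$ lines, so a suitable $z$ exists.

*Step 2: removal of the singularity.* We have $\omega\le1/20$, $|\zeta|\le1$ and $\max\{\omega,1/t\}\le a\le\omega+1/t$. The denominator in (8) lies in $[0.95,1.05]$, and $1/a\ge2.6$ for $t\ge3$. Hence

$$\lambda\ge-2\omega^2\ \text{ always},\qquad\lambda\ge\omega^2\ \text{ if }t(x)\ge3.\tag{12}$$

Moreover, $x-z\cosh\omega t=w\sinh(\omega t)/\omega$. For $t=t(x)\le3$, it follows that

$$\|x-z\cosh\omega t\|\le1.02\,t,\qquad\|z\cosh\omega t-z\|\le\omega^2t^2\le\omega/2.\tag{13}$$

In particular, $\|x-z\|\le2t$ in this range. Thus $t(x_i)>r$ for every $i$.

Define $\tau(x)=\max\{t(x),r\}$, with $\tau(z)=r$, and put $F(x)=\Psi(x,\tau(x))$. By (9), $\Psi_t(z,r)>0$, so $\tau=r$ near $z$. Thus $\tau$ is locally Lipschitz. Since $\Psi_t(x,\tau(x))\nabla\tau(x)=0$ almost everywhere, $F$ is continuously differentiable, with locally Lipschitz gradient $a(\tau)x-b(\tau)z$. It agrees with $F_z$ near every $x_i$.

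Along any line with unit direction $u$, the second derivative of $F$ is almost everywhere either $a(r)$, or $\langle u,\nabla^2F_z(x)u\rangle$ at a point with $t(x)\ge r$. By (12), it lies in $[-2\omega^2,a(r)]$. Therefore

$$\widetilde F(x)=F(x)+\omega^2\|x\|^2$$

is convex and $(2/r)$-smooth.

*Step 3: curvature along the given lines.* Consider a line through two distinct given points. We claim that the second derivative of $F$ along it is at least $\omega^2$ almost everywhere. This holds where it equals $a(r)$, and it follows from (12) where $t(x)\ge3$.

Suppose that $r\le t(x)\le3$, and let $\theta$ be the angle between the line and $w$. By Step 1 and (13), the point $z\cosh\omega t$ is at least $9.5\omega$ from the line and at most $3.06$ from $x$. The vector from this point to $x$ is parallel to $w$, so $\sin\theta\ge3\omega$. Hence

$$a\sin^2\theta+\lambda\cos^2\theta\ge3\omega^2-2\omega^2=\omega^2,$$

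as claimed.

*Step 4: interpolation.* Take two given points $x,y$ at distance $\ell$, and put $Q=D_F(y,x)-\hat\mu\ell^2/2$. Step 3 gives $Q\ge\omega^2\ell^2/4$, so

$$D_{\widetilde F}(y,x)=Q+\tfrac54\omega^2\ell^2\le6Q.$$

Let $\Delta=\nabla\widetilde F(y)-\nabla\widetilde F(x)$. Convexity and smoothness give $\langle\Delta,y-x\rangle\ge0$ and $\|\Delta\|^2\le(4/r)D_{\widetilde F}(y,x)$. The left side of (5) is therefore

$$\big\|\Delta-\tfrac52\omega^2(y-x)\big\|^2\le\frac{24Q}{r}+25\omega^2Q\le\frac{25Q}{r}\le2(\hat L-\hat\mu)Q.$$

Lemma 2 supplies $\hat f$. Equations (6) and (7) give (11), because $b\le a$ and $\|w\|+\omega\le3$. □

We can now state the main result.

**Theorem 3.** *Let $d\ge2$, $0<\mu<L$ and $\rho=(\kappa-1)/(\kappa+1)$. Suppose that*

$$T+2\le\max\Big\{e^{\rho^2(d-2)/10^4},\ (\kappa/10^5)^{(d-1)/5}\Big\}.$$

*For every deterministic $T$-query method, there is an instance with $s(0)=G_T$ such that, with probability at least $7/8$, every query and the output have gradient norm at least $G_T$. On this event,*

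$$f(\hat x)-f^*\ge\frac{1}{2L}\min\Big\{\mu^2R^2,\frac{\sigma^2}{81T}\Big\}.$$

*For local deterministic methods, the same conclusion also holds whenever $T+2\le(\kappa/10^5)^{(d-1)/4}$.*

**Proof.** Take $\omega,\hat\mu,\hat L$ from the relevant case of Lemma 4, with $n=T+2$. Put $G=G_T$, $\nu=L/\hat L$ and $c=\omega\nu$. Run the method while answering each query $x$ with

$$\Big(cx,\ \sqrt{G^2+c^2\|x\|^2},\ G^2+c^2\|x\|^2+\sigma^2\Big).\tag{14}$$

Since the method is deterministic, this produces a fixed set $P$ consisting of $0$, the queries and the output. Apply Lemma 4 to $(\nu/G)P$. For a local method, these points have norm at most $1/\hat L$, as case (c) requires. Define

$$f(x)=\frac{G^2}{\nu}\,\hat f\Big(\frac{\nu x}{G}\Big).$$

This function is $L$-smooth and $\mu$-strongly convex. By (11), every $x\in P$ satisfies

$$s(x)^2=G^2+c^2\|x\|^2,\qquad\|\nabla f(x)-cx\|\le3G\le\sigma/\sqrt{8T}.$$

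In particular, $s(0)=G$ and $\|x^*\|\le G/\mu\le R$.

Equip $f$ with the oracle of Lemma 1. On the event of that lemma, induction over the queries shows that all the actual answers equal (14). All queries and the output then belong to $P$, where $s\ge G$. The bound on the function value follows from $s(x)^2\le2L(f(x)-f^*)$. □

### 3.4. An Upper Bound for Deterministic Methods

We first show how accurately the gradient must be guessed in order to decrease its norm.

**Lemma 5.** *Let Assumption 1 hold with $\mu>0$, and let $\alpha=1/(4\sqrt\kappa)$. If $0<\eta\le1/(3L)$ and $\|q-\nabla f(y)\|\le\alpha s(y)$, then*

$$s(y-\eta q)\le(1-\mu\eta/4)\,s(y).$$

**Proof.** Put $\Delta=\nabla f(y)-\nabla f(y-\eta q)$ and $c=\langle\Delta,q\rangle$. Strong convexity and cocoercivity give

$$c\ge\mu\eta\|q\|^2,\qquad c\ge\frac{\|\Delta\|^2}{L\eta}.$$

Their geometric mean gives $c\ge\|\Delta\|\|q\|/\sqrt\kappa$. Since $\|q\|\ge3s(y)/4$, we obtain $|\langle\Delta,q-\nabla f(y)\rangle|\le c/3$. Therefore

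$$s(y-\eta q)^2=s(y)^2-2\langle\Delta,\nabla f(y)\rangle+\|\Delta\|^2\le s(y)^2-c\le\Big(1-\frac{9\mu\eta}{16}\Big)s(y)^2.$$

Taking square roots proves the lemma. □

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\mu>0$. For an absolute constant $C$, Algorithm 2 uses at most $C^d\kappa^{d/4}\log(2\kappa)$ queries and returns $x^+$ with*

$$s(x^+)\le\Big(1-\frac1{640\kappa^{3/2}}\Big)s(x).$$

*Its queries and output lie within $s(x)/L$ of $x$. Repeating it halves the gradient norm with at most $(C\kappa)^{d/4+2}$ queries.*

**Proof.** Rounding gives $\|\pi(w)-w/2\|\le\alpha s_0/4$. Hence $\pi(w)-q\in V$ for all $w\in V$ and $q\in S$.

*The choices exist.* Any $2^dK$ distinct points have at least $K$ distinct images under $\pi$. This justifies each choice of $A$, since $m/2=2^dK$ and initially $|V|\ge4m$.

Construct the $w_i$ and $S_i$ greedily. Because $|S|\ge4m$, at least $|S|/2$ elements of $S$ remain unassigned at every stage. There are thus at least $K|S|/2$ pairs $(p,q)$ with $p\in A$ and $q$ unassigned.

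Each previously chosen $w_i$ equals $p-q$ for at most $K$ pairs. After these pairs are discarded, at least $K|S|/4$ remain. Some unused point of $V$ is therefore the difference of at least

$$\frac{K|S|}{4|V|}\ge\frac{|S|}{4m}$$

pairs. These pairs have distinct second entries, which supply the next set $S_i$.

*The correct candidate is never deleted.* Let $q^*$ be a point of $\Lambda$ nearest to $\nabla f(x)$. Then $\|q^*-\nabla f(x)\|\le\alpha s_0/4$, and initially $q^*\in S$.

Since $5L\eta_0\le\gamma$, every point of $V$ is low at level $0$. Consequently, throughout the algorithm, each element of $A$ equals $\pi(w)$ for some $w$ that is low at the current level $j$.

Suppose that $q^*\in S_i$. Then $w_i=\pi(w)-q^*$ for such a $w$. Put $y=x+\eta_jw$ and $q=q^*+w/2-\pi(w)$, so that $x+\eta_{j+1}w_i=y-\eta_{j+1}q$. We have $\|\nabla f(y)-\nabla f(x)\|\le5L\eta_Js_0=\alpha s_0/4$. Hence

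$$\|q-\nabla f(y)\|\le\tfrac34\alpha s_0\le\alpha s(y).$$

By Lemma 5, $w_i$ is low at level $j+1$. At the last level this uses $(1+\gamma)(1-2\gamma)\le1-\gamma$. Thus $q^*$ is never deleted.

A point returned from the loop satisfies the required inequality by the definition of low points. If the algorithm reaches its last step, it queries $x-\eta_Jq^*$, and Lemma 5 gives the inequality. All queries are within $5\eta_Js_0\le s_0/L$ of $x$.

*The number of queries.* Each pass through the loop either increases $j$ or deletes at least one eighth of $S$. The total number of queries is therefore at most

$$1+m(J+8\log|V|+4).$$

The lattice cubes centered at the points of $V$ lie in the ball of radius $6s_0$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $|V|\le(200\sqrt\kappa)^d$. This proves the first query bound. Finally, $\lceil1/\gamma\rceil$ calls halve the norm, which gives the second bound after enlarging $C$. □

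## 4. Consequences for AdaSGD and AdaSGDM

Suppose that the parameters $\delta_k$ in (1) are prescribed or computed from the oracle answers. Then AdaSGD and AdaSGDM are deterministic methods in the sense of Section 2, with one query per iteration.

### 4.1. Convex Functions

Theorem 1 of [6] bounds the error by $(1-\beta)\|x_0-x^*\|^2/(2C(T+1))$, where $\beta$ is the momentum. In its proof, $C$ is a minimum over the iterations of quantities that depend on the signal-to-noise ratio.

Our Theorem 1 shows that, for $d\ge2$, this $C$ cannot be replaced by a positive constant depending only on $d,L,R,\sigma,\beta$. No other use of the same information gives such a bound either. For $d=1$, the rate $1/T$ is attainable and optimal.

### 4.2. Strongly Convex Functions

Let $\kappa\ge2$, and apply Theorem 3 to the subclass with smoothness $2\mu$. For $T+2\le e^{(d-2)/90000}$, every deterministic method has worst-case expected error of order at least

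$$\min\{\mu R^2,\ \sigma^2/(\mu T)\}.$$

The classical lower bound thus survives the addition of exact moments for exponentially many iterations.

For a direct comparison, fix $0<\mu<L$, $R$ and $\sigma$. Take $d=\lceil C'\log(1/\varepsilon)\rceil$, with $C'$ sufficiently large in terms of $\kappa$. As $\varepsilon\to0$, reaching expected error $\varepsilon$ requires $\Omega(1/\varepsilon)$ queries for deterministic methods. Algorithm 1 needs $O(\log^2(1/\varepsilon))$.

These are worst-case statements, and the hard instance may depend on the horizon and the method. The choice of noise also matters. Under additive isotropic Gaussian noise, the difference of two stochastic gradients at one point is a Gaussian vector, so a deterministic method could simulate Algorithm 1. The bounded-variance assumption of [6] guarantees no such source of randomness.

## 5. Conclusions and Future Work

For smooth convex functions under worst-case noise, exact gradient norms improve the asymptotic minimax rate only in dimension one. For smooth strongly convex functions they allow linear convergence at every noise level. At a fixed condition number greater than one and sufficiently large noise, the cost per halving is linear in the dimension with randomization and exponential without it.

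Two gaps remain. Theorems 3 and 4 identify $1/4$ as the leading coefficient of $d\log\kappa$ in the logarithm of the cost of one local deterministic descent step. For unrestricted deterministic methods, they only place that coefficient between $1/5$ and $1/4$. We also do not know whether the factor $\kappa^2$ in Theorem 2 is optimal.
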